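# Extremal linear quantile regression with Weibull-type tails in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the extrapolation of conditional quantiles in a linear quantile regression model with uniformly Weibull-type tails, when the number $d$ of covariates may far exceed the sample size $n$. No coefficient is assumed to vanish. We assume instead that the upper quantiles are nonnegative on a known covariate domain, and that the location is on average at most of the order of the scale. The dimension then enters only through a Rademacher complexity $W$. One has $W^2=O(\ln d)$ for the uniform design on a cube and $W^2=O(\ln^4d)$ for log-concave designs.

Suppose that $W^2=O(n^{1-\epsilon})$ and that the second-order remainder decays as a power. At levels below $n^{-1-\nu}$, our estimator attains the minimax rate in design-averaged relative error whenever that rate tends to zero, and the rate is the same as without covariates. Under further smoothness, scale and moment conditions, a residual-based version is asymptotically normal at a new random covariate, with a variance that does not depend on the design. On the cube, uniformly consistent extrapolation is impossible once $\ln d$ is of order $n$.

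**Key words and phrases:** Asymptotic normality, extrapolation, extreme conditional quantiles, high-dimensional covariates, minimax rate, Weibull-type distributions.

## 1. Introduction

A distribution has a Weibull-type tail if its quantile at tail probability $e^{-s}$ varies regularly in $s$ with a positive index $\theta$. The Gaussian, gamma and Weibull laws are examples. For one sample, estimators of $\theta$ and of extreme quantiles were developed by Girard (2004), Gardes and Girard (2005, 2006) and de Valk (2016), among others. Kernel methods for covariates appear in de Wet et al. (2016) and Gardes and Girard (2016).

The closest work to ours is He, Wang and Tong (2020), abbreviated HWT. Building on Chernozhukov (2005), they extrapolate linear regression quantiles under Weibull-type tails. Their Theorem 4 gives a normal limit at rate $\sqrt k$, where $k$ is the expected number of observations above the intermediate quantile. The dimension is fixed, and their estimators of $\theta$ require $k=o(\ln^2n)$. A nonzero location restricts $k$ further. For Gaussian errors it forces $k=o(\ln n)$.

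High-dimensional results concern other models. Tang, Wang and Li (2024) treat heavy tails with $s_0$ nonzero coefficients and obtain rates of convergence, using tail probabilities above $(s_0\ln d/n)^{1/2}$. Chen and Zhou (2026) study generalized linear models for extremes. We know of no result for Weibull-type linear quantile regression in growing dimension.

We extend the extrapolation theorem of HWT to dimensions that may be nearly exponential in $n$. Under the linearity, nonnegativity and tail conditions of Section 2, we prove the following.

* Extrapolation can start from any level $\tau_n\to0$ with $n\tau_n/W^2\to\infty$. The design-averaged error bound is uniform in the target level and needs no density (Theorems 1 and 2).
* If $W^2=O(n^{1-\epsilon})$ and the additional condition (A3) holds, there is a normal limit with variance $\theta^2$. The location no longer restricts $k$, and for Weibull errors $k$ may be a power of $n$ (Theorem 3).
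* For power-type remainders, the rate of Theorem 2 is minimax in the regimes of Corollary 2. On the cube, uniformly consistent extrapolation to some level $\psi_n\to0$ is possible exactly when $\ln d=o(n)$.

The results are also sharper for fixed $d$. In the location-scale model with Gaussian errors, the relative error falls from an order larger than $(\ln n)^{-1/2}$ to $O_P(\ln\ln n/\ln n)$. With Weibull errors it falls from a logarithmic to a polynomial order.

Several ingredients come from earlier work. Sign constraints are known to regularize least squares (Meinshausen, 2013; Slawski and Hein, 2013). Szendrei, Bhattacharjee and Schaffer (2024) identified the noncrossing constraints of Bondell, Reich and Wang (2010) with $\ell_1$ shrinkage. Madrid Padilla and Chatterjee (2022) gave slow-rate bounds for $\ell_1$-constrained quantile regression at fixed levels. The use of three levels with geometrically spaced logarithms is due to de Valk (2016), and residual-based extreme value estimation was developed for heavy tails by Girard, Stupfler and Usseglio-Carleve (2021). Our bound on $W$ for log-concave designs is a direct consequence of Bizeul and Klartag (2025).

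Section 2 sets out the model, and Section 3 gives the estimators and theorems. Section 4 treats designs, comparisons and examples. Proofs are in the Supplementary Material at the end. The paper contains no numerical study.

## 2. Model and assumptions

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where $X=(1,X_{-1}')'\in\mathbb R^d$. Write
$$q_Y(\tau|x)=\inf\{y:P(Y>y|X=x)\le\tau\},\qquad Q(s,x)=q_Y(e^{-s}|x).$$
For a function $f$ of $x$, put $\|f\|=\int|f|\,dP_X$.

The dimension and the law of $(X,Y)$ may change with $n$. The following do not: constants $t_0,M>0$ and $0<\theta_-<\theta_+$, and a nonincreasing function $B:(0,\infty)\to[0,1]$ with $B(s)\to0$. Our asymptotic statements hold along every sequence of laws satisfying the assumptions, and hence uniformly over those laws.

**(A1)** $X$ takes values in a known closed set $\mathcal X\subset\{1\}\times\mathbb R^{d-1}$, and $E(XX')$ is finite and positive definite. For $\tau\le e^{-t_0}$ and $x\in\mathcal X$, we have $q_Y(\tau|x)=x'\beta(\tau)\ge0$.

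**(A2)** There are $\theta\in[\theta_-,\theta_+]$ and a linear function $m(x)=x'\beta_r$ such that $R(s,x)=Q(s,x)-m(x)$ is nonnegative and
$$e^{-B(s)}\lambda^\theta R(s,x)\le R(\lambda s,x)\le e^{B(s)}\lambda^\theta R(s,x)$$
for $s\ge t_0$, $\lambda\in[1,2]$ and $x\in\mathcal X$. Moreover, $\|R(t_0,\cdot)\|>0$ and $\|m\|\le M\|R(t_0,\cdot)\|$.

The next condition is used only for asymptotic normality. Its constants do not depend on $n$.

**(A3)** For $s\ge t_0$ and $x\in\mathcal X$:

(i) $R(\cdot,x)$ is positive and continuously differentiable, with $|s\,\partial_s\ln R(s,x)-\theta|\le B(s)$;

(ii) $R(s,x)\ge c_1\|R(s,\cdot)\|$, where $c_1>0$;

(iii) for each $p\ge2$, all linear $f$ satisfy $(E|f(X)|^p)^{1/p}\le C_p\|f\|$.

Let $\mathcal C$ be the cone of linear functions that are nonnegative on $\mathcal X$, and let $\mathcal F=\{f\in\mathcal C:\|f\|=1\}$. With independent random signs $e_i$, define the design complexity
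$$W=\sup_{\ell\ge1}E\sup_{f\in\mathcal F}\Big|\ell^{-1/2}\sum_{i=1}^\ell e_if(X_i)\Big|.$$

**Remark 1.** Condition (A2) is uniform regular variation, with $B$ as its modulus. For a fixed design, (A1) and (A2) follow from conditions (C1) and (C3) of HWT; see Corollary 1. Nonnegativity is automatic for responses such as claims or weights. On a cube it bounds the $\ell_1$ norm of the slopes by a multiple of the quantile at the center. The structure that replaces sparsity is therefore already part of the model.

## 3. Proposed estimators

### 3.1 Estimation of extreme conditional quantiles

With $\rho_\tau(u)=u_+-\tau u$, define the constrained regression quantile
$$\hat q(\tau|\cdot)\in\arg\min_{f\in\mathcal C}\sum_{i=1}^n\rho_\tau\{Y_i-f(X_i)\}.\tag{3.1}$$
There is no penalty parameter. For polyhedral $\mathcal X$, this is a linear program.

Choose $\tau_n\to0$ and put $t_n=\ln(1/\tau_n)$. Let $\hat Q_1,\hat Q_2,\hat Q_3$ be the fits (3.1) at the levels $\tau_n^{1/4},\tau_n^{1/2},\tau_n$. Given the estimator $\hat\theta$ below, set
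$$\hat\sigma=\frac{\hat Q_3-\hat Q_2}{1-2^{-\hat\theta}},\qquad \hat m=\hat Q_3-\hat\sigma,$$
$$\hat q_E(\psi|x)=\hat m(x)+\hat\sigma(x)\Big(\frac{\ln\psi}{\ln\tau_n}\Big)^{\hat\theta}.\tag{3.2}$$

### 3.2 Estimation of the Weibull tail-coefficient

With $\bar X$ the sample mean, our first estimator is
$$\hat\theta=\log_2\frac{\hat Q_3(\bar X)-\hat Q_2(\bar X)}{\hat Q_2(\bar X)-\hat Q_1(\bar X)}.$$

For interval estimation we use a second one. Compute $\hat m$ and $\hat\sigma$ from the first $\lceil n/2\rceil$ observations. For the remaining $n_2$ observations, form
$$Z_i=\{Y_i-\hat m(X_i)\}/\hat\sigma(X_i).$$
Let $Z^*$ be the $(k+1)$th largest of these. Put $t^*=\ln(n_2/k)$ and $h(t)=\int_0^\infty\ln(1+u/t)e^{-u}du$. Define
$$\tilde\theta=\frac1{k\,h(t^*)}\sum_{i:Z_i>Z^*}\ln\frac{Z_i}{Z^*},\qquad
\tilde q_E(\psi|x)=\hat m(x)+\hat\sigma(x)Z^*\Big\{\frac{\ln(1/\psi)}{t^*}\Big\}^{\tilde\theta}.$$
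These are the estimators of Gardes and Girard (2005, 2006), applied to residuals. Any undefined quantity may be given an arbitrary value. Under the conditions of Theorems 2 and 3, this happens with vanishing probability.

### 3.3 Asymptotic results

We begin with a finite-sample bound. It shows that the relevant sample size is $n\tau/W^2$, however small $\tau$ is.

**Theorem 1.** *Assume (A1). Let $0<\tau\le e^{-t_0}/2$, $\eta\in(0,1/2]$ and $u\in(0,1)$. Put $q^\pm=q_Y((1\mp\eta)\tau|\cdot)$, and let $\mu>0$ satisfy $\mu\ge\|q^+\|$. With probability at least $1-8W/(u\eta\sqrt{n\tau})$, a minimizer in (3.1) exists and every minimizer satisfies*
$$\|\hat q(\tau|\cdot)-q_Y(\tau|\cdot)\|\le\|q^+-q^-\|+u\mu.$$

For an estimator $\hat q$ of $q_Y(\psi|\cdot)$, write
$$\mathrm{Err}(\hat q,\psi)=\|\hat q-q_Y(\psi|\cdot)\|/\|q_Y(\psi|\cdot)\|.$$
Set
$$\omega_n=\{W^2/(n\tau_n)\}^{1/4},\qquad \delta_n=B(t_n/8)+\omega_n.$$

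**Theorem 2.** *Assume (A1) and (A2). Let $\tau_n\to0$ and $n\tau_n/W^2\to\infty$. Then $\hat\theta-\theta=O_P(\delta_n)$. If $\psi_n\le\tau_n$ and $\kappa_n=\ln\psi_n/\ln\tau_n$ satisfy $\delta_n(1+\ln\kappa_n)\to0$, then*
$$\sup_{\psi_n\le\psi\le\tau_n}\mathrm{Err}\{\hat q_E(\psi|\cdot),\psi\}=O_P\{\delta_n(1+\ln\kappa_n)\}.$$

The next result is the high-dimensional counterpart of Theorems 3 and 4 of HWT. Here $X_0$ is a copy of $X$, independent of the sample.

**Theorem 3.** *Assume (A1)–(A3) and $W^2=O(n^{1-\epsilon})$ for some $\epsilon\in(0,1]$. Take $\tau_n=n^{-a}$ with $0<a<\epsilon$. Let $k\to\infty$, with $k=O(n^{a'})$ for some $a'<(\epsilon-a)/2$, and $\sqrt k\,B(t_n/8)\to0$. Then*
$$\sqrt k(\tilde\theta/\theta-1)\xrightarrow{d}N(0,1).$$
*If also $\kappa_n^*=\ln(1/\psi_n)/t^*$ satisfies $\liminf\kappa_n^*>1$ and $\ln\kappa_n^*=o(\sqrt k)$, then*
$$\frac{\sqrt k}{\tilde\theta\ln\kappa_n^*}\left\{\frac{\tilde q_E(\psi_n|X_0)}{q_Y(\psi_n|X_0)}-1\right\}\xrightarrow{d}N(0,1).$$

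Theorem 3 gives confidence intervals without estimating any design matrix or density. For point estimation $\hat q_E$ is preferable, since $\delta_n=o(k^{-1/2})$ under these conditions.

For fixed $d$ we recover pointwise statements. Conditions (C1) and (C3) of HWT say the following. The support $\mathcal X$ is compact and $E(XX')$ is positive definite. The conditional cumulative hazard of $Y-X'\beta_r$ is equivalent, uniformly in $x$, to $K(x)H_u(z)$ as $z\to\infty$. Here $K$ is positive and continuous, and $H_u$ is regularly varying with index $1/\theta$.

**Corollary 1.** *Let the law of $(X,Y)$ be fixed, with linear upper quantiles, and assume (C1) and (C3). Then (A1) and (A2) hold for suitable constants and $B$, and $W<\infty$. Theorem 2 holds with $\mathrm{Err}$ replaced by*
$$\sup_{x\in\mathcal X}|\hat q_E(\psi|x)/q_Y(\psi|x)-1|.$$
*If (A3)(i) also holds, Theorem 3 holds with any fixed $x\in\mathcal X$ in place of $X_0$. In both statements, ordinary unconstrained regression quantiles may be used.*

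Finally, we give lower bounds. Fix a design as in (A1), and let $\mathcal P$ be the class of conditional laws satisfying (A1) and (A2).

**Theorem 4.** *There is $c>0$, depending only on $\theta_\pm$, such that the following hold for every $n\ge2$ and every estimator $\hat q$ of $q_Y(\psi|\cdot)$. Write $s=\ln(1/\psi)$.*

*(a) If $s\ge\ln n$, then under some law in $\mathcal P$, with probability at least $1/8$,*
$$\mathrm{Err}(\hat q,\psi)\ge c\min\{1,B(\ln n)\ln(s/\ln n)\}.$$

*(b) Suppose there are $N\ge4$ linear functions $f_j:\mathcal X\to[0,1]$ with $\|f_j-f_l\|\ge c_0$ for $j\ne l$. Put $L=\max\{1,\ln(n/\ln N)\}$. If $s\ge2L$, then under some law in $\mathcal P$, with probability at least $1/4$,*
$$\mathrm{Err}(\hat q,\psi)\ge c\,c_0B(2L).$$

## 4. Miscellaneous issues

### 4.1 Design complexity and minimax rates

**Proposition 1.** *Let the design be as in (A1).*

*(a) Suppose $\mathcal X=\{x:x_1=1,\ g_j(x)\ge0,\ j\le J\}$, where the $g_j$ are linear, $g_j\le1$ on $\mathcal X$, and $\|g_j\|\ge\alpha>0$. Then $W^2\le2\ln(2J+2)/\alpha^2$.*

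*(b) If $d\ge3$, $X_{-1}$ has a log-concave density and $\mathcal X$ is the support of $X$, then $W\le C\ln^2d$ for a universal constant $C$.*

*(c) For a fixed design, $W<\infty$.*

For $X_{-1}$ uniform on $[0,1]^{d-1}$, part (a) gives $W^2\le8\ln(4d)$. Condition (A3)(iii) holds for all log-concave designs, by Borell's moment comparison. Thus the dimension condition of Theorem 3 permits $\ln d=O(n^{1-\epsilon})$ on the cube, and $\ln^4d=O(n^{1-\epsilon})$ for any log-concave design.

Call $v_n$ the minimax rate if, uniformly over $\mathcal P$, some estimator has $\mathrm{Err}=O_P(v_n)$ and none has $\mathrm{Err}=o_P(v_n)$.

**Corollary 2.** *Let $B(s)=\min(1,As^\varrho)$, with $A>0$ and $\varrho<0$.*

*(a) Suppose $W^2=O(n^{1-\epsilon})$ and $\psi_n\le n^{-1-\nu}$, where $\epsilon\in(0,1]$ and $\nu>0$. The minimax rate is*
$$v_n=(\ln n)^\varrho\,\ln\{\ln(1/\psi_n)/\ln n\},$$
*provided $v_n\to0$. It is attained by (3.2) with $\tau_n=n^{-a}$, for any $0<a<\epsilon$.*

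*(b) Let $X_{-1}$ be uniform on $[0,1]^{d-1}$, with $d\ge5$. If $\ln d=o(n)$ and $\psi_n=(\ln d/n)^\kappa$ for a fixed $\kappa>2$, the minimax rate is*
$$\{\ln(n/\ln d)\}^\varrho.$$
*It is attained by (3.2) with $\tau_n=(\ln d/n)^{1/2}$. If $\ln d/n\not\to0$, no estimator is uniformly consistent at any sequence $\psi_n\to0$.*

Some condition on the design is unavoidable. In a one-way layout with $d$ equally likely groups, every function of the group is linear. The Varshamov–Gilbert lemma then gives $\ln N\asymp d$ in Theorem 4(b), so $d=o(n)$ is necessary when $B>0$.

Our bounds leave one regime on the cube unmatched: $\ln d=n^{1-o(1)}$, with $\psi_n$ smaller than every power of $\ln d/n$. Also, in growing dimension we make no claim at a prescribed value of $x$.

### 4.2 Comparison of rates and asymptotic variances

We compare in the model for which HWT verify their conditions:
$$Y=X'\beta+(X'\xi)u.\tag{4.1}$$
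Here $u$ is independent of $X$, and $x'\xi>0$ on $\mathcal X$. Let $d$ be fixed, $x'\beta\ne0$ and $\psi_n=n^{-1-\nu}$. Write $b$ for their second-order function.

Their Theorems 2 and 3 require $\sqrt k/\ln n\to0$ and $\sqrt k\,b(\ln n)\to0$. Their Theorem 4 also requires $\sqrt k\,\varpi\to0$ for a remainder $\varpi$. At $t=\ln(n/k)$, with $\kappa=1+\nu$, this remainder is
$$\varpi=\frac{x'\beta\,\{\kappa^{-\theta}-1+o(1)\}}{x'\xi\,H_u^{-1}(t)}+O(|b(t)|).$$
Their error is of order $k^{-1/2}$. It is therefore of strictly larger order than
$$\max\{1/\ln n,\ |b(\ln n)|,\ 1/H_u^{-1}(\ln n)\}.$$
With $\tau_n=n^{-a}$, $0<a<1$, the comparison is as follows.

| Law of $u$ | Error in HWT is of larger order than | Error in Theorem 2 is $O_P$ of |
|---|---|---|
| Centered Gaussian | $(\ln n)^{-1/2}$ | $\ln\ln n/\ln n$ |
| Gamma, shape $\neq1$ | $\ln\ln n/\ln n$ | $\ln\ln n/\ln n$ |
| Weibull | $(\ln n)^{-\min(\theta,1)}$ | $n^{-(1-a)/4}$ |
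| Modified Weibull | $1/\ln\ln n$ | $1/\ln\ln n$ |

In these examples, Theorem 3 allows every $k$ that HWT allow. For Gaussian errors it allows $k=o\{(\ln n/\ln\ln n)^2\}$. For Weibull errors it allows $k=\lfloor n^{a'}\rfloor$ for any $0<a'<1/2$, when $a$ is small enough.

At equal $k$, our asymptotic variance is $\theta^2$. That of their Hill-type estimator, with the recommended tuning, is $1.245\,\theta^2E(v'X)^2/H(x)^2$. Here $H(x)=x'\xi/E(X'\xi)$ and $v=[E\{XX'/H(X)\}]^{-1}x$. Since $E(v'X)=H(x)$, their variance is at least $1.245\,\theta^2$.

### 4.3 Model validation

Consider (4.1) in any dimension, with a fixed law for $u$ and a design as in (A1). Suppose that on $\mathcal X$, uniformly in $n$, $x'\beta$ is bounded and $x'\xi$ is bounded away from zero and infinity. Suppose also that
$$s\,\partial_s\ln H_u^{-1}(s)=\theta+\varepsilon(s),\qquad\varepsilon(s)\to0,$$
with $\varepsilon$ continuous. This is condition (C5)(ii) of HWT.

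Then $R(s,x)=x'\xi\,H_u^{-1}(s)$. For large $t_0$, conditions (A1), (A2) and (A3)(i)–(ii) hold with $B(s)=\sup_{v\ge\max(s,t_0)}|\varepsilon(v)|$. This function is $O(\ln s/s)$ for centered Gaussian and gamma errors, zero for Weibull errors, and $O(1/\ln s)$ for modified Weibull errors.

## Supplementary Material

We may take $Y_i=q_Y(U_i|X_i)=Q(T_i,X_i)$, where $U_i$ is uniform and independent of $X_i$, and $T_i=-\ln U_i$.

We use symmetrization, the finite-class bound and the contraction inequality (Shalev-Shwartz and Ben-David, 2014, Chapter 26). The last states that if $g_i$ is $a_i$-Lipschitz, then for any set $\mathcal V\subset\mathbb R^n$,
$$E\sup_{v\in\mathcal V}\sum e_ig_i(v_i)\le E\sup_{v\in\mathcal V}\sum e_ia_iv_i.$$

### S1. Lemmas

Write $t=t_n$, $r=\|R(t,\cdot)\|$ and $B_t=B(t/8)$. Let $Q_1,Q_2,Q_3$ denote $Q(s,\cdot)$ at $s=t/4,t/2,t$.

**Lemma 1.** *Under (A2), for $s\ge t_0$, $\lambda\ge1$ and $x\in\mathcal X$,*
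$$R(\lambda s,x)=\lambda^\theta R(s,x)e^\zeta,\qquad|\zeta|\le B(s)(1+\log_2\lambda).$$
*Moreover, $\|m\|=o(r)$ as $t\to\infty$.*

*Proof.* Apply (A2) in $\lceil\log_2\lambda\rceil$ steps and use the monotonicity of $B$. Once $B(s)\le\theta_-(\ln2)/2$, each doubling of $s$ multiplies $\|R(s,\cdot)\|$ by at least $2^{\theta_-/2}$. Since $R$ is nondecreasing in $s$, it follows that $r/\|R(t_0,\cdot)\|\to\infty$. ∎

The next lemma uses Theorem 1, whose proof in S3 does not depend on it.

**Lemma 2.** *Assume (A1), (A2), $\tau_n\to0$ and $\omega_n\to0$. For $j=1,2,3$, uniformly over the choice of minimizers,*
$$\|\hat Q_j-Q_j\|=O_P(r\delta_n),\qquad \hat Q_j(\bar X)-EQ_j(X)=O_P(r\delta_n).$$
*Under (A3)(i), the first bound improves to $O_P(r\omega_n)$.*

*Proof.* Fix $D>0$. Apply Theorem 1 at each of the three levels, with $\eta=\omega_n$ and $u=D\omega_n$. All three levels are at least $\tau_n$, so each failure probability is at most $8/D$.

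The functions $q^\pm$ equal $Q(s^\pm,\cdot)$. For large $n$ we have $t/8\le s^-\le s^+\le2t$ and $s^+/s^-=1+O(\omega_n)$. By (A2), we may take $\mu=Cr$, and
$$\|q^+-q^-\|\le\|R(s^-,\cdot)\|\{e^{B_t}(s^+/s^-)^\theta-1\}=O(r\delta_n).$$
Under (A3)(i), the factor in braces can be replaced by $(s^+/s^-)^{\theta+1}-1=O(\omega_n)$. This proves both bounds on $\|\hat Q_j-Q_j\|$.

Since $\hat Q_j\in\mathcal C$,
$$\Big|\hat Q_j(\bar X)-\int\hat Q_j\,dP_X\Big|\le\|\hat Q_j\|\sup_{f\in\mathcal F}|f(\bar X)-Ef(X)|.$$
The first factor is $O_P(r)$. By symmetrization, the second has mean at most $2W/\sqrt n=O(\omega_n)$. ∎

### S2. Proof of Proposition 1

(a) By the affine form of Farkas' lemma, each $f\in\mathcal F$ can be written on $\mathcal X$ as $\sum_{j=0}^J\lambda_jg_j$, with $g_0=1$ and $\lambda_j\ge0$. Taking expectations gives $\sum\lambda_j\le1/\alpha$. The finite-class bound for the $2J+2$ functions $\pm g_j$ now gives $W\le\alpha^{-1}\{2\ln(2J+2)\}^{1/2}$.

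(b) A gauge is a nonnegative, convex, positively homogeneous real function. Corollary 1.6 of Bizeul and Klartag (2025) states that
$$\frac{E\phi(G)}{C\ln l}\le E\phi(V)\le C\ln l\;E\phi(G)\tag{S.1}$$
for every gauge $\phi$ on $\mathbb R^l$, $l\ge2$, and every isotropic log-concave vector $V$. Here $G$ is standard Gaussian. The upper inequality goes back to Eldan and Lehec (2014). For its connection with weighted sums, see Skarmogiannis (2022).

The quantity $W$ is affine invariant, so we may assume that $V=X_{-1}$ is isotropic. Then $\mathcal F=\{1+w'v:w\in\mathcal K\}$ for a compact set $\mathcal K$ containing $0$. The function $\phi(v)=\sup_{w\in\mathcal K}(-w'v)$ is a gauge, and nonnegativity on the support gives $\phi(V)\le1$. By (S.1), $E\phi(G)\le C\ln d$.

Put $S=\sum_{i\le\ell}e_iV_i$, and let the $\tilde V_i$ be independent copies of the $V_i$. Jensen's inequality and symmetry give
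$$E\phi(\pm S)\le E\phi\Big\{\sum(V_i-\tilde V_i)\Big\}\le C\sqrt{2\ell}\,\ln d\;E\phi(G).$$
The last step uses (S.1), since $(2\ell)^{-1/2}\sum(V_i-\tilde V_i)$ is isotropic and log-concave. The result follows from
$$\sup_{f\in\mathcal F}\Big|\sum e_if(X_i)\Big|\le\Big|\sum e_i\Big|+\phi(S)+\phi(-S).$$

(c) The set $\mathcal F$ is compact. Expanding in an $L^2(P_X)$-orthonormal basis of the linear functions gives $W\le\sqrt d\sup_{f\in\mathcal F}\{Ef(X)^2\}^{1/2}$. ∎

### S3. Proofs of the theorems and corollaries

**Proof of Theorem 1.** Write $q=q_Y(\tau|\cdot)$, and let $\mathcal L(f)$ be the objective in (3.1).

We have $Y_i\ge q(X_i)$ when $U_i<\tau$, and $Y_i\le q(X_i)$ otherwise. This gives a form of the identity of Knight (1998):
$$\begin{aligned}\rho_\tau(Y_i-v)-\rho_\tau\{Y_i-q(X_i)\}={}&(\tau-I\{U_i<\tau\})\{v-q(X_i)\}\\&+I\{U_i<\tau\}(v-Y_i)_++I\{U_i\ge\tau\}(Y_i-v)_+.\end{aligned}$$
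Let $I_i^+$ indicate $(1-\eta)\tau\le U_i<\tau$, and let $I_i^-$ indicate $\tau\le U_i<(1+\eta)\tau$. The right side is at least
$$g_i(v)=(\tau-I\{U_i<\tau\})\{v-q(X_i)\}+I_i^+\{v-q^+(X_i)\}_++I_i^-\{q^-(X_i)-v\}_+.$$
Since $U_i$ is independent of $X_i$,
$$Eg_i\{f(X_i)\}=\eta\tau D(f),\qquad D(f)=\|(f-q^+)_++(q^--f)_+\|.$$

Let $\mathcal C_\mu=\{f\in\mathcal C:\|f\|\le2\mu\}$, and define
$$\Gamma=\sup_{f\in\mathcal C_\mu}\Big[n\eta\tau D(f)-\sum_ig_i\{f(X_i)\}\Big].$$
Taking $f=q$ shows that $\Gamma\ge0$. The function $g_i$ is Lipschitz with constant
$$a_i=\tau+(1-\tau)I\{U_i<(1+\eta)\tau\}.$$
Symmetrization and contraction give
$$E\Gamma\le4\mu\,E\sup_{f\in\mathcal F}\Big|\sum e_ia_if(X_i)\Big|.$$

Condition on the $U_i$, and let $n_\tau$ count the indices with $U_i<(1+\eta)\tau$. The $X_i$ remain independent with law $P_X$, so
$$E\Gamma\le4\mu W(\tau\sqrt n+E\sqrt{n_\tau})\le4\mu W\sqrt{n\tau}\,(\sqrt\tau+\sqrt{3/2})\le8\mu W\sqrt{n\tau}.$$
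By Markov's inequality, $\Gamma\le u\mu n\eta\tau$ with the stated probability. We work on this event.

The set $\mathcal S=\{f\in\mathcal C:\mathcal L(f)\le\mathcal L(q)\}$ is closed and convex, and it contains $q$. Every $f\in\mathcal S\cap\mathcal C_\mu$ has $\sum g_i\{f(X_i)\}\le0$, and hence $D(f)\le u\mu$.

Suppose $\mathcal S$ were not contained in $\mathcal C_\mu$. By convexity, it would contain some $f$ with $\|f\|=2\mu$. This $f$ would satisfy $D(f)\ge E(f-q^+)(X)\ge\mu$, a contradiction.

Thus $\mathcal S$ is compact, a minimizer exists, and every minimizer has $D(f)\le u\mu$. Finally, $\|f-q\|\le\|q^+-q^-\|+D(f)$. ∎

**Proof of Theorem 2.** By Lemma 1, uniformly in $x$,
$$\begin{aligned}Q_3-Q_2&=R(t,\cdot)\{1-2^{-\theta}+O(B_t)\},\\ Q_2-Q_1&=R(t,\cdot)\{2^{-\theta}(1-2^{-\theta})+O(B_t)\}.\end{aligned}\tag{S.2}$$
Take expectations and apply Lemma 2. The ratio defining $\hat\theta$ equals $2^\theta+O_P(\delta_n)$, so $\hat\theta-\theta=O_P(\delta_n)$. Using (S.2) and Lemma 2 again,
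$$\|\hat\sigma-R(t,\cdot)\|+\|\hat m-m\|=O_P(r\delta_n).$$

Let $\lambda=\ln\psi/\ln\tau_n\in[1,\kappa_n]$. By Lemma 1, $Q(\lambda t,x)=m(x)+\lambda^\theta R(t,x)e^{\zeta(x)}$, with $|\zeta(x)|\le\delta_n(1+\log_2\kappa_n)$. Hence
$$\begin{aligned}\|\hat q_E(\psi|\cdot)-Q(\lambda t,\cdot)\|\le{}&\|\hat m-m\|+\lambda^{\hat\theta}\|\hat\sigma-R(t,\cdot)\|\\&+r\lambda^\theta\sup_x|\lambda^{\hat\theta-\theta}-e^{\zeta(x)}|.\end{aligned}$$
Since $\delta_n(1+\ln\kappa_n)\to0$, the right side is $r\lambda^\theta O_P\{\delta_n(1+\ln\kappa_n)\}$, uniformly in $\lambda$. Lemma 1 also gives $\|Q(\lambda t,\cdot)\|=r\lambda^\theta\{1+o(1)\}$ uniformly. Dividing proves the theorem. ∎

**Proof of Theorem 3.** Let $I$ index the second half of the sample. We have $\omega_n=O(n^{-(\epsilon-a)/4})$. Choose $p\ge2$ with $1/p<(\epsilon-a)/4-a'/2$, so that
$$\Delta=B_t+n^{1/p}\omega_n=o(k^{-1/2}).$$

*Step 1: the fitted location and scale.* Condition on the first half. Lemma 2, (A3)(iii) and Markov's inequality give
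$$\max_{i\in I\cup\{0\}}|\hat Q_j(X_i)-Q_j(X_i)|=O_P(rn^{1/p}\omega_n).$$
Combine this with (A3)(ii), (S.2) and $\hat\theta-\theta=O_P(\delta_n)$. Uniformly in $i\in I\cup\{0\}$,
$$\frac{\hat\sigma(X_i)}{R(t,X_i)}=1+O_P(\Delta),\qquad\frac{\hat m(X_i)-m(X_i)}{R(t,X_i)}=O_P(\Delta).\tag{S.3}$$
In particular, with probability tending to one, all the $\hat\sigma(X_i)$ are positive. We work on this event.

Write $Z_i=z_i(T_i)$, where $z_i(s)=\{Q(s,X_i)-\hat m(X_i)\}/\hat\sigma(X_i)$ is nondecreasing. Let $J_n=[\frac14\ln n,2\ln n]$. On $J_n$, the ratio $s/t$ lies in $[1/4,2/a]$. Therefore (S.3) and (A3)(i) give, uniformly in $i\in I$ and $s\in J_n$,
$$z_i(s)=(s/t)^\theta\{1+O_P(\Delta)\},\qquad \partial_s\ln z_i(s)=(\theta/s)\{1+O_P(\Delta)\}.\tag{S.4}$$
For large $n$, each $z_i$ is continuous, strictly increasing and unbounded on $[\frac14\ln n,\infty)$.

*Step 2: the threshold.* Since $a'<1/2$, eventually $t^*\in[\frac12\ln n,\ln n]$. The $(k+1)$th largest of the $T_i$, $i\in I$, satisfies $T^*=t^*+O_P(k^{-1/2})$. Also, $\max_iT_i\le2\ln n$ with probability tending to one.

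Monotonicity gives $\min_iz_i(T^*)\le Z^*\le\max_iz_i(T^*)$. Hence, by (S.4),
$$Z^*=(t^*/t)^\theta\{1+o_P(k^{-1/2})\}.\tag{S.5}$$
So the event $\mathcal E=\{Z^*>\max_iz_i(\frac14\ln n)\}$ has probability tending to one. On it, define $s_i=z_i^{-1}(Z^*)$. By (S.4) and (S.5), $s_i=t^*\{1+o_P(k^{-1/2})\}$ uniformly in $i$.

*Step 3: the excesses.* Condition on the first half and on all covariates. On $\mathcal E$ there are almost surely exactly $k$ indices with $Z_i>Z^*$.

A given set $S$ of size $k$ is this set of indices precisely when $Z_i>\max_{j\in I\setminus S}Z_j$ for all $i\in S$. That maximum is independent of $(T_i)_{i\in S}$, and it then equals $Z^*$. By lack of memory, given also $S$ and $Z^*$, the variables $E_i=T_i-s_i$, $i\in S$, are independent standard exponentials on $\mathcal E$.

Integrating the derivative in (S.4) gives, uniformly in $i\in S$,
$$\begin{aligned}\ln(Z_i/Z^*)&=\theta\ln(1+E_i/s_i)\{1+O_P(\Delta)\}\\&=\theta\ln(1+E_i/t^*)\{1+o_P(k^{-1/2})\}.\end{aligned}$$
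The second equality holds because $\ln(1+cv)/\ln(1+v)$ lies between $1$ and $c$ for $c,v>0$.

The variables $\ln(1+E_i/t^*)/h(t^*)$ have mean one. By dominated convergence, their variance tends to one and their third moment is bounded. Lyapunov's theorem gives $\sqrt k(\tilde\theta/\theta-1)\xrightarrow{d}N(0,1)$.

*Step 4: extrapolation.* Put $s=\ln(1/\psi_n)$ and $\kappa=\kappa_n^*$. Since $\liminf\kappa>1$, equations (S.3) and (S.5) and Lemma 1 give
$$\frac{\hat\sigma(X_0)Z^*\kappa^\theta}{R(s,X_0)}=\exp\{o_P(k^{-1/2}\ln\kappa)\},\qquad\frac{\hat m(X_0)-m(X_0)}{R(s,X_0)}=o_P(k^{-1/2}).$$
By (A3)(ii), Lemma 1 and Markov's inequality, $m(X_0)/R(s,X_0)=o_P(1)$. Also $(\tilde\theta-\theta)\ln\kappa=o_P(1)$. Therefore
$$\frac{\tilde q_E(\psi_n|X_0)}{q_Y(\psi_n|X_0)}-1=(\tilde\theta-\theta)\ln\kappa+o_P(k^{-1/2}\ln\kappa).$$
Slutsky's lemma completes the proof. ∎

**Proof of Corollary 1.** The function $K$ is bounded away from zero and infinity. Invert the equivalence in (C1) and use the uniform convergence theorem for regularly varying functions. This gives
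$$R(s,x)/H_u^{-1}(s)\to K(x)^{-\theta}\quad\text{uniformly in }x.$$
For large $t_0$, conditions (A1), (A2) and (A3)(ii) follow. Here $B(s)$ is the supremum of the logarithmic deviations in (A2) over arguments at least $\max(s,t_0)$. It also follows that $\inf_xQ(s,x)\ge c\|Q(s,\cdot)\|$ for large $s$.

Compactness gives $\sup_{\mathcal X}|f|\le C\|f\|$ for all linear $f$. This yields (A3)(iii) and the uniform version of Theorem 2. It also makes (S.3) uniform over $\mathcal X$, so Step 4 applies at any fixed $x$.

By Lemma 2, with probability tending to one, every constrained minimizer is strictly positive on $\mathcal X$. It is thus interior to $\mathcal C$, and so is a global minimizer. The set of global minimizers is convex and does not meet the boundary of $\mathcal C$. Hence it equals the set of constrained minimizers. ∎

**Proof of Theorem 4.** All laws below have $m=0$. Let $\theta=\theta_-$, and let $P_0$ be the law with $Q(v,x)=v^\theta$.

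(a) Put $\gamma=\min(1,\theta_+-\theta_-)B(\ln n)$. Let $P_1$ have quantile function
$$Q(v,x)=v^\theta\max(1,v/\ln n)^\gamma.$$
Its tail-coefficient is $\theta+\gamma$. The logarithmic deviation in (A2) is at most $\gamma\ln2\le B(v)$ for $v<\ln n$, and is zero afterwards. So $P_1\in\mathcal P$.

When both samples are generated from the same $(X_i,T_i)$, they coincide on $\{\max_iT_i\le\ln n\}$. This event has probability $(1-1/n)^n\ge1/4$.

The two targets have ratio $w=(s/\ln n)^\gamma$. By the triangle inequality, no function has relative error below
$$(w-1)/(w+1)=\tanh\{(\gamma/2)\ln(s/\ln n)\}$$
for both targets. Under one of the two laws, this error is therefore reached with probability at least $1/8$.

(b) Let $\chi(v)=\min\{1,(v-L)_+/L\}$ and $\gamma=c'B(2L)$, with $c'\le1$ chosen below. Let $P_j$ have quantile function
$$Q^{(j)}(v,x)=v^\theta\{1+\gamma f_j(x)\chi(v)\}.$$
This is increasing in $v$, linear in $x$ and nonnegative. Its logarithmic deviation in (A2) is at most $\gamma\le B(v)$ for $v<2L$, and is zero afterwards. So $P_j\in\mathcal P$.

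Under $P_j$, given $X=x$, we have $Y^{1/\theta}=g(T)$, where $g(v)=v\{1+\gamma f_j(x)\chi(v)\}^{1/\theta}$. Here $g'\ge1$ almost everywhere, and $g(v)-v\le C_\theta\gamma v\chi(v)$. Consequently,
$$\begin{aligned}\mathrm{KL}(P_j,P_0)&=E\{g(T)-T-\ln g'(T)\}\\&\le C_\theta\gamma\,E\{T(T-L)_+\}/L\le3C_\theta\gamma e^{-L}.\end{aligned}$$
We have $ne^{-L}\le\ln N$. The choice $c'=\min\{1,1/(12C_\theta)\}$ therefore gives $n\,\mathrm{KL}(P_j,P_0)\le(\ln N)/4$.

By Fano's inequality, every rule for identifying $j$ errs, for some $j$, with probability at least
$$1-\frac{(\ln N)/4+\ln2}{\ln N}\ge\frac14.$$
For $s\ge2L$, the targets are at mutual distance at least $\gamma c_0s^\theta$, and their norms are at most $2s^\theta$. A relative error below $\gamma c_0/4$ would thus identify $j$. This proves (b). ∎

**Proof of Corollary 2.** In (a), $\omega_n$ is polynomially small, so $\delta_n\asymp(\ln n)^\varrho$. Also $1+\ln\kappa_n\asymp\ln\{\ln(1/\psi_n)/\ln n\}$. Theorems 2 and 4(a) then give matching bounds.

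In (b), put $L_n=\ln(n/\ln d)$. If $L_n\to\infty$, Proposition 1(a) gives $\omega_n=O(e^{-L_n/8})$. Thus $\delta_n\asymp L_n^\varrho$, and Theorem 2 gives the upper bound.

For the lower bound, apply Theorem 4(b) to the $N=d-1$ coordinate functions, for which $c_0=1/3$. Then $L=L_n+O(1)$, so $\kappa L_n\ge2L$ eventually.

If $\ln d/n\not\to0$, then $L$ is bounded along a subsequence. Along it, $\ln(1/\psi_n)\ge2L$ eventually, and the lower bound stays away from zero. ∎
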